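\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ob}{\mathbf O}
\newcommand{\Co}{\mathbf C}
\newcommand{\hx}{\hat\xi}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle_N}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\alg}{\textsc{SteinAdapt}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

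\title{Non-Gaussian Sensor Noise Gives Polylogarithmic Regret\\ in Partially Observable Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive control of a stable, partially observable linear system with quadratic cost and Gaussian process noise. The system matrices and the law of the sensor noise are unknown, and the comparator is the best causal policy that knows the model. Lale et al.\ (2020) suggested that sensor noise can replace exploration, and proved polylogarithmic regret against policy classes that are assumed to be persistently exciting. We show that the suggestion holds for the optimal policy itself when the sensor noise is \emph{not} Gaussian. Our main tool is a closed-loop identifiability theorem, proved by studying the complex poles of the optimal nonlinear filter. It leads to an algorithm that stops exploring after a warm-up of $\mathrm{polylog}(T)$ steps and has expected regret $\mathrm{polylog}(T)$. The guarantee covers every sub-Gaussian sensor law with no Gaussian projection. Among plants with an invertible state matrix and the usual rank conditions, it covers every single-input plant, and almost every plant with no more inputs than outputs. With Gaussian sensor noise, regret of order $\sqrt T$ is unavoidable. Thus, with one input and one output, polylogarithmic regret is attainable if and only if the sensor noise is non-Gaussian.
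\end{abstract}

\section{Introduction}

An agent that controls an unknown linear system learns only from the inputs it applies. When the state is measured exactly, optimal feedback hides some directions of the parameter. The agent must perturb its input to see them, and the resulting regret is of order $\sqrt T$ \citep{polderman,sf}.

When the state is seen through a noisy sensor, the controller feeds the sensor noise back into the plant. \citet{lale} suggested that this noise can do the work of exploration. For Gaussian noise they proved $\mathrm{polylog}(T)$ regret against a class of policies, assuming that every policy in the class is persistently exciting. It was left open when the optimal policy belongs to such a class \citep{survey,zs}.

Later work has stayed with Gaussian noise. \citet{zs} exhibited partially observable systems with $\Omega(\sqrt T)$ regret. \citet{liub} classified the minimax rates of linear quadratic Gaussian (LQG) control over affine families. There, logarithmic regret requires a family in which closed-loop covariances determine the optimal controller. When all of $(A,B,C)$ are unknown, the best bounds we know without an excitation assumption are $\tilde\OO(\sqrt T)$ \citep{mania,ssh,athrey}. Two questions remain:
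\begin{center}
\textit{Can sensor noise alone identify a plant that runs under its optimal controller?}

\textit{Is polylogarithmic regret against that controller possible when the whole plant is unknown?}
\end{center}
The answer to both is \textbf{yes for non-Gaussian sensor noise}.

\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Closed-loop identifiability:} The uncontrolled part of the output satisfies Stein identities that do not involve the law of the sensor noise. We prove that, under the optimal controller, any model error that changes the reconstruction of this signal violates one of the identities to first order (Theorem~\ref{thm:id}). The noise may be discrete, arbitrarily small, or arbitrarily close to Gaussian.

\item \textbf{Polylogarithmic regret against the optimal policy:} We give an algorithm, \alg, that learns the plant from these identities and learns the optimal nonlinear filter online. Its expected regret is $\OO(\log^{\max\{11,m+3\}}T)$, where $m$ is the output dimension (Theorem~\ref{thm:regret}). To our knowledge, this is the first polylogarithmic bound against the optimal policy for an entirely unknown partially observable plant with a positive definite input cost, in which closed-loop identifiability is proved and not assumed (Table~\ref{tab}).

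\item \textbf{The Gaussian exception:} A complementary lower bound rules out $o(\sqrt T)$ regret for Gaussian sensor noise, in every neighborhood of every plant we consider (Theorem~\ref{thm:lower}). For one input and one output, the two results characterize the noise laws that permit polylogarithmic regret (Corollary~\ref{cor}).
\end{itemize}
The results are statistical. The algorithm is not computationally efficient, and the constant in the upper bound depends on the instance.

\begin{table}[t]
\centering\small
\caption{Regret upper bounds for unknown partially observable systems.}\label{tab}
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Regret}&\textbf{Comparator}&\textbf{Sensor noise}&\textbf{Identifiability from}\\
\midrule
\citet{ssh}&$\tilde\OO(\sqrt T)$&Linear policies&Semi-adversarial&Exploration\\
\citet{athrey}&$\tilde\OO(\sqrt T)$&Optimal&Gaussian&Exploration\\
\citet{lale}&$\mathrm{polylog}(T)$&Exciting class&Gaussian&Assumption\\
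\citet{liub}, logarithmic case&$\OO(\log T)$&Optimal&Gaussian&Known structure\\
\textbf{This work}&$\mathrm{polylog}(T)$&Optimal&Non-Gaussian&Sensor noise\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\dagger$ for the pseudoinverse. The vector $a_{s:t}$ stacks $a_s,\dots,a_t$. Convolution is $(D*a)_t=\sum_kD_ka_{t-k}$, and $\av{a}=N^{-1}\sum_{t=1}^Na_t$. Signals that start at time $0$ are zero before it. The horizon $T$ is known, and $\ell=\lceil\log T\rceil$. The symbol $\lesssim$ hides constants that may depend on the model, the cost and the bound $\kappa$ below, but not on $T$. The letter $\gamma$ denotes such a constant in $(0,1)$, which may change between lines.

\textbf{State space form:} The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,
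\end{equation}
with $x_t\in\R^n$, $u_t\in\R^p$ and $y_t\in\R^m$. The variables $x_0\sim\N(0,\Sigma_0)$, $w_t\sim\N(0,W)$ and $z_t\sim\mu$ are independent. The input $u_t$ is measurable with respect to $\Y_t$, the $\sigma$-field of $y_{0:t}$ and an independent random seed. We call $\theta=(A,B,C)$ the plant and $(\theta,W,\Sigma_0,\mu)$ the model. Let $\Ob_j$ stack $C,CA,\dots,CA^{j-1}$, let $\Ob=\Ob_n$, and let $\Co=[B\ AB\ \cdots\ A^{n-1}B]$.

\begin{definition}[Regular model]
A model is $\kappa$-regular if $\|A^k\|\le\kappa(1-1/\kappa)^k$ for all $k$, and
\[
\|B\|,\|C\|,\|W\|,\|\Sigma_0\|\le\kappa,\qquad
CC^\top,\ \Ob^\top\Ob,\ \Co\Co^\top,\ W,\ \Sigma_0\succeq I/\kappa,\qquad
\E z_t=0,\qquad \E e^{|z_t|^2/\kappa^2}\le2 .
\]
The plants of such models form a compact set $\mathcal S$.
\end{definition}

Every stable, controllable and observable system with $\operatorname{rank}C=m$, with $W,\Sigma_0\succ0$ and with centered sub-Gaussian sensor noise is $\kappa$-regular for some $\kappa$. Throughout, the true model is $\kappa$-regular and \emph{$A$ is invertible}. Invertibility holds for every sampled continuous-time system without delay. Of the model, the agent knows only $\kappa$ and the dimensions.

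\begin{definition}[Non-Gaussian noise]
The law $\mu$ is fully non-Gaussian if $h^\top z_t$ is neither Gaussian nor constant for every $h\neq0$.
\end{definition}

For $m=1$ this only excludes Gaussian laws and point masses. By Cram\'er's theorem, it also holds whenever the coordinates of $z_t$ are independent and none is Gaussian or constant.

\textbf{Nature's output:} Let $G=(G_k)_{k\ge1}$, with $G_k=CA^{k-1}B$, be the Markov parameters. Following \citet{ssh}, Nature's output is
\[
b_t=y_t-(G*u)_t=C\xi_t+z_t,\qquad \xi_{t+1}=A\xi_t+w_t,\quad \xi_0=x_0 .
\]
It does not depend on the policy, and $\Y_t$ is generated by $b_{0:t}$ and the seed. A candidate plant $\theta'$ gives the reconstruction $b(\theta')=y-G(\theta')*u$.

\textbf{Optimal filter:} Define
\[
\hx_t=\E[\xi_t\mid\Y_t],\qquad \Pi_t=\Cov(\xi_t\mid\Y_t),\qquad \nu_t=\hx_t-A\hx_{t-1}.
\]
The $\nu_t$ are martingale differences. For non-Gaussian $\mu$, the filter is in general nonlinear and $\Pi_t$ is random. We also use the \emph{stationary version} of these processes. There $t\in\mathbb Z$, $\Y_t=\sigma(b_s:s\le t)$, and $\Cov(\xi_t)=\Gamma=A\Gamma A^\top+W$. Its law and expectation are $\overline\PP$ and $\Eb$.

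\section{System Identification}

\textbf{The obstacle for conditional means:} The optimal controller has the form $u_t=-K\hat x_t$, with $\hat x_t=\E[x_t\mid\Y_t]$. Under it, $\E[y_{t+k}\mid\Y_t]=C(A-BK)^k\hat x_t$ for $k\ge1$. This relation is unchanged when $(A,B)$ is replaced by $(A+\Delta K,B+\Delta)$, whatever the noise law. We therefore look beyond conditional means.

\textbf{Stein identities:} Let $\lambda=(\lambda_k)_{k\ge1}$ be a finitely supported sequence of real row vectors. For a stationary process $a$, put
\begin{equation}\label{eq:Phi}
\Phi_\lambda(a)=\Eb\big[a_te^{\ii(\lambda*a)_t}\big]-\ii\,\Eb\big[a_t(\lambda*a)_t\big]\,\Eb\big[e^{\ii(\lambda*a)_t}\big]\in\Cx^m .
\end{equation}
In $b_t=C\xi_t+z_t$, the second term is centered and independent of the past. The process $\xi$ is Gaussian and independent of $z$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:stein}
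\Phi_\lambda(b)=0\qquad\text{for every }\lambda .
\end{equation}

A wrong plant gives $b(\theta')=b+e$, where $e=(G-G(\theta'))*u$. With $\chi_t=e^{\ii(\lambda*b)_t}$, the derivative of $\Phi_\lambda$ at $b$ in a jointly stationary direction $e$ is
\begin{equation}\label{eq:dPhi}
\begin{split}
\Phi'_\lambda(e)={}&\Eb[e_t\chi_t]+\ii\,\Eb[b_t(\lambda*e)_t\chi_t]+\Eb[b_t(\lambda*b)_t]\,\Eb[(\lambda*e)_t\chi_t]\\
&-\ii\,\Eb[e_t(\lambda*b)_t+b_t(\lambda*e)_t]\,\Eb[\chi_t].
\end{split}
\end{equation}
Under the optimal controller, $e$ is a linear function of past values of $\hx$. If $\mu$ is Gaussian, then $b+e$ is Gaussian and satisfies \eqref{eq:stein} as well. Our first theorem shows that no such error goes undetected when $\mu$ is fully non-Gaussian.

\begin{theorem}[Closed-loop identifiability]\label{thm:id}
Let $\mu$ be fully non-Gaussian. In the stationary version, let $e_t=\sum_{k\ge1}D_k\hx_{t-k}$, where the matrices $D_k\in\R^{m\times n}$ decay exponentially. If $\Phi'_\lambda(e)=0$ for every $\lambda$, then $e_t=0$ almost surely.
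\end{theorem}

The proof is in Appendix~\ref{app:id}. The hypothesis is equivalent to a pointwise identity involving $\hx_j$, $\Pi_j$ and the likelihood. Gaussian process noise makes the likelihood an entire function of the observations, so the identity extends to complex observations. At a zero of the likelihood, $\hx_j$ has at most a simple pole, while $\Pi_j$ can have a double pole. We show that the double poles cannot cancel. Hence the components of the filter that enter $e$ at the shortest lag have no poles. Finally, a component that has no poles and responds to the newest observation forces a Gaussian projection of $\mu$.

\textbf{Estimator:} Let $\widehat\Phi_{\lambda,N}$ be \eqref{eq:Phi} with each expectation replaced by the time average $\av{\cdot}$. List all finitely supported rational sequences as $\lambda^1,\lambda^2,\dots$. Insert copies of the zero sequence so that $\lambda^k$ is supported on lags at most $k$ and $\sum_j|\lambda_j^k|\le k$. We estimate the plant by minimizing
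\begin{equation}\label{eq:contrast}
\mathcal L_N(\theta')=\max_{k\le\ell}\big|\widehat\Phi_{\lambda^k,N}(b(\theta'))\big| .
\end{equation}

\section{Controller and Regret}

\textbf{Loss function:} The cost at time $t$ is $y_t^\top Qy_t+u_t^\top Ru_t$, with known $Q,R\succ0$.

\textbf{Optimal controller:} Let $P\succ0$ be the stabilizing solution of the Riccati equation for $(A,B,C^\top QC,R)$. Put $\Psi=R+B^\top PB$ and $K=\Psi^{-1}B^\top PA$. The optimal stationary policy is $u_t=-K\hat x_t$, where $\hat x_t=\hx_t+\sum_{k\ge1}A^{k-1}Bu_{t-k}$. Solving this recursion gives its input sequence:
\begin{equation}\label{eq:ustar}
u^\star=M*q,\qquad q_t=-K\hx_t,\qquad M_0=I,\quad M_k=-K(A-BK)^{k-1}B .
\end{equation}
This is a disturbance feedback controller driven by a nonlinear function of Nature's output. Since $\E[b_{t+1:t+n}\mid\Y_t]=\Ob A\hx_t$, that function is a prediction:
\begin{equation}\label{eq:tau}
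q_t=\E[\tau_t\mid\Y_t],\qquad \tau_t=-Jb_{t+1:t+n},\qquad J=\Psi^{-1}B^\top P\,\Ob^\dagger .
\end{equation}
The matrices $G_k$, $M_k$ and $J$ do not depend on the choice of state coordinates.

\textbf{Rank of the optimal input:} We say that the optimal input has \emph{full rank} if the spectral density of the stationary version of $u^\star$ is nonsingular at almost every frequency. This says that no input channel is left unused. It concerns the input alone, and it also holds for Gaussian systems that are not identifiable in closed loop. Let $F$ be the gain of the linear Kalman predictor for the covariances $W$ and $\Cov(z_t)$.

\begin{lemma}\label{lem:rank}
The optimal input has full rank in each of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $p=1$ and $(A,F)$ is controllable;
\item $m=n$ and $\operatorname{rank}B=p$;
\item $p\le m$ and $B$ lies outside a Lebesgue null set that depends on the rest of the problem.
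\end{enumerate}
\end{lemma}

Controllability of $(A,F)$ is a standing assumption of \citet{lale}. The proof is in Appendix~\ref{app:control}.

\textbf{Regret definition:} The regret is
\[
\reg(T)=\E\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t\big)-\inf_\pi\E^\pi\sum_{t<T}\big(y_t^\top Qy_t+u_t^\top Ru_t\big),
\]
where $\pi$ ranges over all causal output-feedback policies, linear or not, that know the model.

\section{\alg}

\textbf{Warm-up:} For $t<N_0=\ell^{10}$, the coordinates of $u_t$ are independent random signs. The algorithm then forms
\[
\mathcal S_0=\Big\{\theta'\in\mathcal S:\ \max_{k\le2n}\big\|G_k(\theta')-\langle y_tu_{t-k}^\top\rangle_{N_0}\big\|\le\ell^{-3}\Big\},
\]
and takes $\mathcal S_0=\mathcal S$ if this set is empty. It injects no randomness afterwards.

\textbf{Model estimation in epochs:} At each time $N=2^iN_0$, $i\ge0$, the algorithm makes a measurable choice of $\theta_N\in\argmin_{\theta'\in\mathcal S_0}\mathcal L_N(\theta')$. It sets $\theta_t=\theta_N$ for $N\le t<2N$.

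\textbf{Delayed targets:} Let $\clip$ be the projection onto the Euclidean ball of radius $\ell$. After seeing $y_{t+n}$, the algorithm computes an estimate of the target in \eqref{eq:tau}:
\[
\hat\tau_t=\clip\big(-J(\theta_t)\,b_{t+1:t+n}(\theta_t)\big).
\]

\textbf{Online prediction:} Lemma~\ref{lem:net} constructs a finite set $\mathcal E$ of candidate models with $\log|\mathcal E|\lesssim\ell^{m+1}$. A candidate $E$, with plant $\theta^E$, predicts
\[
q_t^E=\E^E\big[\clip\big(-J(\theta^E)\,b_{t+1:t+n}(\theta^E)\big)\ \big|\ b_{0:t}(\theta^E)\big],
\]
where the conditional expectation is computed under its own model. For $t\ge N_0$, let $\hat q_t$ be the average of these predictions with weights proportional to
\[
\exp\Big(-\frac1{8\ell^2}\sum_{\substack{N_0\le s<t\\ s\equiv t\ (\mathrm{mod}\ n)}}|q_s^E-\hat\tau_s|^2\Big).
\]
Set $\hat q_t=0$ for $t<N_0$.

\textbf{Control input:} For $t\ge N_0$, the algorithm applies $u_t=\sum_{k\ge0}M_k(\theta_t)\hat q_{t-k}$.

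\section{Regret Analysis}

\textbf{Bounded inputs:} Since $|\hat q_t|\le\ell$ and $\mathcal S$ is compact, $|u_t|\lesssim\ell$ on every sample path. The plant is stable, so estimation errors cannot destabilize it.

\textbf{Closed-loop learning guarantee:} Put $\dist(\theta')=\sum_k\|G_k(\theta')-G_k\|$ and $\alpha=\max\{11,m+3\}$. The warm-up estimate already makes the time average of $|u_t-u^\star_t|^2$ small. The data are then close enough to those of the optimal controller for Theorem~\ref{thm:id} to apply. This gives the parametric rate in every direction of the plant.

\begin{lemma}\label{lem:rate}
Suppose that $\mu$ is fully non-Gaussian and that the optimal input has full rank. With probability $1-\OO(T^{-2})$, every update time $N\in[\ell^{\alpha+1},T]$ satisfies $\dist(\theta_N)\lesssim\ell^4/\sqrt N$.
\end{lemma}

\textbf{Regret upper bound:} Regret is quadratic in the estimation and prediction errors. Summing them gives the main result. It is proved, together with Lemma~\ref{lem:rate}, in Appendix~\ref{app:regret}.

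\begin{theorem}[Polylogarithmic regret]\label{thm:regret}
For every $\kappa$-regular model with invertible $A$, fully non-Gaussian sensor noise and a full-rank optimal input, \alg{} satisfies
\[
\reg(T)=\OO\big(\log^{\max\{11,\,m+3\}}T\big).
\]
\end{theorem}

For example, take $C=I$ and $B$ of full column rank. With an exact sensor, the local minimax regret is of order $\sqrt T$ \citep{sf}. If each coordinate is instead corrupted by independent uniform noise, of any positive amplitude, Theorem~\ref{thm:regret} applies.

\textbf{Gaussian sensor noise:} Theorem~\ref{thm:regret} gives one algorithm that succeeds on each model separately. For Gaussian noise even this is impossible.

\begin{theorem}[Gaussian lower bound]\label{thm:lower}
Consider a regular model with invertible $A$ and $\mu=\N(0,V)$, $V\succ0$, in which $\Sigma_0$ is the steady-state prediction error covariance. There is a smooth curve of models $(A_s,B_s,C,W_s,\Sigma_0,\mu)$, $|s|<s_0$, equal to the given model at $s=0$, with the following property. For every algorithm, each open subinterval contains a set of $s$ of positive measure on which $\limsup_T\reg_s(T)/\sqrt T>0$.
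\end{theorem}

The proof is in Appendix~\ref{app:lower}. A change of state coordinates turns $W_s$ into $\sigma_w^2I$. The bound therefore applies to the isotropic model of \citet{lale}, even with known noise variances.

\begin{corollary}\label{cor}
Let $m=p=1$. Fix a centered sub-Gaussian law $\mu$ that is not a point mass, and let $\kappa$ be large enough. Consider the $\kappa$-regular models with sensor law $\mu$, invertible $A$ and controllable $(A,F)$. There is an algorithm with $\mathrm{polylog}(T)$ regret on each of them if and only if $\mu$ is not Gaussian.
\end{corollary}

\begin{proof}
For non-Gaussian $\mu$, combine Lemma~\ref{lem:rank}(i) with Theorem~\ref{thm:regret}. For Gaussian $\mu$ and large $\kappa$, the class contains a short curve from Theorem~\ref{thm:lower}, because invertibility and controllability are open conditions.
\end{proof}

\section{Related Works}

\textbf{Closed-loop identification:} The second-order theory is classical \citep{ag}. \citet{polderman} and \citet{vs} studied the loss of identifiability under optimal feedback. Higher-order statistics have been used to identify linear systems driven by non-Gaussian inputs \citep{dg}, including feedback loops with an unmeasured non-Gaussian external signal \citep{tz}. Non-Gaussianity is also the source of identifiability in independent component analysis \citep{comon}, and \citet{ngca} use Stein identities to remove an unknown Gaussian component. In those settings the signals are mixed linearly. Here the feedback passes through the optimal nonlinear filter, which has no closed form and leaves conditional means uninformative. Our use of Hadamard's theorem follows the classical proofs of the theorems of Cram\'er and Marcinkiewicz.

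\textbf{Regret in fully observable systems:} Logarithmic or polylogarithmic regret is possible with partial knowledge of the dynamics \citep{cassel,liua}, with singular input penalties \citep{vignola}, and for nonlinear systems whose optimal policy is assumed to be exciting \citep{wang}. The last work also confines later estimates to a warm-up confidence set. For unknown $(A,B)$, \citet{sf} proved a $\sqrt T$ lower bound using the direction $(\Delta K,\Delta)$.

\textbf{Regret in partially observable systems:} We use Nature's output from \citet{ssh}, and the combination of doubling epochs with online learning from \citet{lale}. Both allow time-varying convex costs, whereas our cost is a fixed quadratic. Theorem~\ref{thm:lower} carries the direction of \citet{sf} over to the Kalman filter. It is close to the lower bounds of \citet{zs} and \citet{liub}, and we claim no novelty for its method.

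\textbf{Online prediction:} \citet{tp} and \citet{ghai} obtain polylogarithmic regret against the Kalman filter. Our predictor is assembled from standard tools: exponential weights \citep{cbl}, interleaving for delayed feedback \citep{wo}, and moment matching for Gaussian mixtures \citep{gv}.

\section{Conclusion}

Non-Gaussian sensor noise makes a linear plant locally identifiable under its own optimal controller. As a result, an agent that knows neither the plant nor the noise law can stop exploring after a polylogarithmic number of steps. Our constants come from a compactness argument, and we do not know how they grow as the noise approaches a Gaussian law. Efficient algorithms, the optimal power of $\log T$, unstable plants and non-Gaussian process noise remain open.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:control} collects facts about the optimal controller. Appendix~\ref{app:id} proves Theorem~\ref{thm:id} and can be read on its own. Appendices~\ref{app:conc} and~\ref{app:pred} give the concentration and prediction bounds, and Appendix~\ref{app:regret} combines them. Appendix~\ref{app:lower} proves the lower bound. We assume throughout that $T$ exceeds a constant depending on the model. ``With high probability'' means with probability $1-\OO(T^{-3})$. For the analysis, the algorithm runs until time $T+n$, so that all targets are defined.

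\section{Details on the Optimal Controller}\label{app:control}

\begin{lemma}\label{lem:rep}
For a policy with square-integrable inputs, let $v_t=u_t+K\hat x_t$. Then, with constants that are locally uniform in the model,
\[
\sum_{t<T/2}\E|v_t|^2\lesssim1+\reg(T),\qquad \reg(T)\lesssim1+\sum_{t<T}\E|u_t-u_t^\star|^2 .
\]
\end{lemma}

\begin{proof}
Let $K_k$ and $\Psi_k$ be given by the $k$th Riccati iterate started from zero. The $\Psi_k\succeq R$ are bounded, and $\|K_k-K\|\lesssim\gamma^k$. Completing squares writes the expected cost as a policy-independent constant plus $\sum_t\E|\Psi_{T-1-t}^{1/2}(u_t+K_{T-1-t}x_t)|^2$. The error $x_t-\hat x_t=\xi_t-\hx_t$ is policy-independent and has mean zero given $\Y_t$. Hence
\[
\reg(T)=\sum_{t<T}\E\big|\Psi_{T-1-t}^{1/2}\big(v_t+(K_{T-1-t}-K)\hat x_t\big)\big|^2 .
\]
Since $\hat x_{t+1}=(A-BK)\hat x_t+Bv_t+\nu_{t+1}$, we have $\E|\hat x_t|^2\lesssim1+\sum_{s<t}\gamma^{t-s}\E|v_s|^2$. This gives the first claim, and also $\reg(T)\lesssim1+\sum_{t<T}\E|v_t|^2$. Finally, $v_t=(u-u^\star)_t+\sum_{k\ge1}KA^{k-1}B(u-u^\star)_{t-k}$, so Young's convolution inequality gives the second claim.
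\end{proof}

\begin{lemma}\label{lem:lip}
If $\theta'\in\mathcal S$ and $r=\max_{k\le2n}\|G_k(\theta')-G_k\|$ is small enough, then
\[
\|G_k(\theta')-G_k\|+\|M_k(\theta')-M_k\|\lesssim\gamma^kr,\qquad\|J(\theta')-J\|\lesssim r .
\]
\end{lemma}

\begin{proof}
This is the usual Ho--Kalman argument. The blocks of $\Ob'\Co'$, $\Ob'A'\Co'$, $\Ob'B'$ and $C'\Co'$ are Markov parameters of index at most $2n$. Put $S=\Ob^\dagger\Ob'$ and $Z=S\Co'\Co^\dagger$. Then $Z=I+\OO(r)$ and $S^{-1}=\Co'\Co^\dagger Z^{-1}$. It follows that $(SA'S^{-1},SB',C'S^{-1})$ is within $\OO(r)$ of $\theta$. The claims follow because $G,M,J$ are invariant under $S$, the Riccati solution is smooth, and $A$ and $A-BK$ are stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
In the stationary version, $u_t^\star=-\sum_{k\ge0}K(A-BK)^k\nu_{t-k}$ and $\nu$ is white. The spectral density is therefore rational. Also $\operatorname{rank}K=\operatorname{rank}B$, since $P$ and $A$ are invertible.

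For (i), it suffices to show $u^\star\ne0$. Otherwise $K\hx_t=0$. Project this identity onto the closed linear span of $(b_s)_{s\le t}$. The projection of $\hx_t$ is the Kalman estimate, in which the linear innovation at lag $k+1$ has coefficient $A^kF$. The innovations are white with nonsingular covariance, so $KA^kF=0$ for all $k\ge0$. Then $K=0$, which is a contradiction.

For (ii) and (iii), it suffices to show $K\Cov(\nu_t)K^\top\succ0$. Indeed, the rational matrix $K(I-\zeta(A-BK))^{-1}\Cov(\nu_t)^{1/2}$ then has rank $p$ at $\zeta=0$, and hence at all but finitely many $\zeta$. Now
\[
\Eb[\nu_tb_t^\top]=\Cov(\xi_t-A\hx_{t-1})\,C^\top,\qquad\Cov(\xi_t-A\hx_{t-1})\succeq W .
\]
So $\Cov(\nu_t)$ has rank at least $m$, which proves (ii). This covariance does not depend on $B$. The gain $K$ is real analytic in $B\in\R^{n\times p}$, and $K(\epsilon B)=\epsilon R^{-1}B^\top P_0A+\OO(\epsilon^2)$, where $P_0=\sum_{k\ge0}(CA^k)^\top QCA^k\succ0$. For $p\le m$, the analytic function $B\mapsto\det(K\Cov(\nu_t)K^\top)$ is thus not identically zero. This proves (iii).
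\end{proof}

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

In this section all processes are stationary, and we write $\E$ for $\Eb$. Suppose that $\Phi_\lambda'(e)=0$ for all $\lambda$, but $e\ne0$.

We first normalize the coefficients. Since $\hx_t=\sum_{j\ge0}A^j\nu_{t-j}$, we can write $e_t=\sum_{k\ge1}\tilde D_k\nu_{t-k}$ with exponentially decaying $\tilde D_k$. Multiply each $\tilde D_k$ on the right by the orthogonal projection onto the range of $\Cov(\nu_t)$, which does not change $e$. Then redefine $D_k=\tilde D_k-\tilde D_{k-1}A$, with $\tilde D_0=0$. We still have $e=D*\hx$, and the first nonzero coefficient $D_{k_0}$ now satisfies
\begin{equation}\label{eq:contra}
\overline\PP(D_{k_0}\nu_1\ne0)>0 .
\end{equation}
We will contradict \eqref{eq:contra}.

We twice use the following \emph{shift property} of Gaussian processes. Let $X$ be a linear function of finitely many $\xi_s$, and let $\PP^X$ have density proportional to $e^X$. Under $\PP^X$, the recentered process $(\xi_s-\Cov(\xi_s,X),z_s)_s$ has law $\overline\PP$. The recentering is deterministic, so it does not change the $\sigma$-fields $\Y_s$.

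\subsection{A Pointwise Identity}

Fix $t\ge1$ and let $\chi=\chi_{t+1}$. We need two integration by parts formulas. The first is, for $j\le t$,
\begin{equation}\label{eq:ibp1}
\E[b_{t+1}\hx_j^\top\chi]=\ii\,\E[b_{t+1}(\lambda*b)_{t+1}]\,\E[\hx_j^\top\chi]+CA^{t+1-j}\,\E[(\Gamma-\Pi_j)\chi].
\end{equation}
To prove it, take $h\in\R^m$, $X=\epsilon h^\top C\xi_{t+1}$ and $g=(CA^{t+1-j})^\top h$. Let $\psi_j$ be the cumulant generating function of $\xi_j$ given $\Y_j$. Under $\PP^X$, the conditional mean of $\xi_j$ given $\Y_j$ is $\nabla\psi_j(\epsilon g)$. The shift property gives
\[
\E^X\big[(\nabla\psi_j(\epsilon g)-\epsilon\Gamma g)\chi\big]\exp\big(-\ii\epsilon h^\top\E[b_{t+1}(\lambda*b)_{t+1}]\big)=\E[\hx_j\chi].
\]
Differentiate at $\epsilon=0$, which is allowed because $\xi$ has all exponential moments. Since $\nabla^2\psi_j(0)=\Pi_j$, and $z_{t+1}$ is centered and independent of $\Y_t$, we get \eqref{eq:ibp1}.

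For the second formula, put $\sigma_s=(C^\dagger)^\top(W^{-1}w_{s-1}-A^\top W^{-1}w_s)$. Adding $C^\dagger h$ to $w_{s-1}$ and $-AC^\dagger h$ to $w_s$ adds $h$ to $b_s$ and changes no other output. Therefore
\begin{equation}\label{eq:ibp2}
\E[V\nabla_{b_s}f]=\E[V\sigma_sf]
\end{equation}
for every square-integrable $\Y_{s-1}$-measurable matrix $V$, and every smooth function $f$ of finitely many outputs that is bounded together with its gradient.

Substitute \eqref{eq:ibp1} into the second term of \eqref{eq:dPhi}, taken at time $t+1$. The third term of \eqref{eq:dPhi} cancels. Since $\nabla_{b_s}\chi=\ii\lambda_{t+1-s}^\top\chi$, what remains is
\[
\Phi_\lambda'(e)=\E[e_{t+1}\chi]+\sum_{s\le t}\E[V_s\nabla_{b_s}\chi],\qquad
V_s=\sum_{j<s}CA^{t+1-j}(\Gamma-\Pi_j)D_{s-j}^\top-\E[e_{t+1}b_s^\top+b_{t+1}e_s^\top].
\]
Each $V_s$ is $\Y_{s-1}$-measurable. Moreover $\|V_s\|_2\lesssim\gamma^{t-s}$. For the last term of $V_s$, this follows from $\E[\hx_jb_s^\top]=A^{j-s}\Gamma C^\top$ for $j\ge s$, and from $\E[b_{t+1}e_s^\top]=CA^{t+1-s}\E[\xi_se_s^\top]$. By \eqref{eq:ibp2},
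\[
\Phi'_\lambda(e)=\E\Big[\Big(e_{t+1}+\sum_{s\le t}V_s\sigma_s\Big)\chi\Big],
\]
and the series converges in $L^1$. This vanishes for every $\lambda$. Uniqueness of Fourier transforms and martingale convergence give
\begin{equation}\label{eq:point}
\E\Big[e_{t+1}+\sum_{s\le t}V_s\sigma_s\ \Big|\ \Y_t\Big]=0 .
\end{equation}

\subsection{Continuation to Complex Observations}

We condition on $\Y_0$, which we call the past. For some $c>0$ and almost every past, $\E[e^{c|\xi_0|^2}\mid\Y_0]<\infty$. Let $\mathsf n_j$ be the density of $(C\xi_s)_{s=1}^j$ given $\xi_0=0$. It is a nondegenerate Gaussian density because $CWC^\top\succ0$. For $g\in\Cx^n$ and a deterministic $b=b_{1:j}\in\Cx^{jm}$, define
\begin{equation}\label{eq:p}
p_j(g,b)=\E\Big[e^{g^\top A\xi_0+g^\top Wg/2}\ \mathsf n_j\big(b-z_{1:j}-\Ob_j(A\xi_0+Wg)\big)\ \Big|\ \Y_0\Big].
\end{equation}
For real arguments, this is the conditional density of the outputs, weighted by $e^{g^\top\xi_1}$. In particular, it is positive there. A centered Gaussian density with covariance $S$ satisfies $|\mathsf n(x+\ii y)|=\mathsf n(x)e^{y^\top S^{-1}y/2}$. Hence $p_j$ is entire, and
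\begin{equation}\label{eq:growth}
|p_j(g,b)|\le c_1e^{c_1(|g|^2+|b|^2)},
\end{equation}
where $c_1$ depends on $j$ and the past. For the same reason, $p_j$ is integrable over real $b_{2:j}$, locally uniformly in complex $(g,b_1)$.

For real $g$, tilt the conditional law by $e^{g^\top\xi_1}$. Let $\hx_j(g,b)$ and $\Pi_j(g,b)$ be the resulting mean and covariance of $\xi_j$ given $b_{1:j}=b$. Write $\xi_j=A^{j-1}\xi_1+\eta_j$, where $\eta_j$ is a linear function of $w_{1:j-1}$. A further tilt by $e^{h^\top\xi_j}$ adds $(A^{j-1})^\top h$ to $g$ and translates $b_{2:j}$ by $\Cov(b_{2:j},\eta_j)h$. Differentiating in $h$ gives
\begin{equation}\label{eq:logder}
\hx_j=\partial_j\log p_j,\qquad\Pi_j=\Cov(\eta_j)+\partial_j\partial_j^\top\log p_j,\qquad
\partial_j=A^{j-1}\nabla_g-\Cov(\eta_j,b_{2:j})\nabla_{b_{2:j}} .
\end{equation}
These formulas extend $\hx_j$ and $\Pi_j$ to meromorphic functions of $(g,b)$. Define
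\begin{equation}\label{eq:H}
\mathcal H_t(g,b)=\sum_{j=1}^tD_{t+1-j}\,\hx_j\,p_t+\sum_{1\le j<s\le t}CA^{t+1-j}\,\Pi_j\,D_{s-j}^\top\,\nabla_{b_s}p_t .
\end{equation}

\begin{lemma}\label{lem:entire}
For almost every past, $\mathcal H_t(g,\cdot)$ extends to an entire function for all $t\ge1$ and all $g\in\mathbb Q^n$.
\end{lemma}

\begin{proof}
First let $g=0$. By \eqref{eq:ibp2}, $\E[\sigma_s\mid\Y_t]=-\nabla_{b_s}\log p_t$ for $1\le s\le t$. Multiply \eqref{eq:point} by $p_t$. The terms that contain $\hx_j$ or $\Pi_j$ with $j\ge1$ add up to $\mathcal H_t$. The remaining terms are $\Y_0$-measurable multiples of $p_t$ and $\nabla_{b_s}p_t$, which are entire, together with
\[
p_t\,\E[Z\mid\Y_t],\qquad Z=\sum_{s\le0}V_s\sigma_s .
\]
Here $Z=Z'+Z''w_0$, where $Z'$ and $Z''$ are integrable functions of $(\xi_s,z_s)_{s\le0}$. Given these variables and $z_{1:t}$, the vector $x=b-z_{1:t}-\Ob_tA\xi_0$ has density $\mathsf n_t$. The conditional mean of $w_0$ given $x$ is $Sx$ for a fixed matrix $S$. So, as a function of $b$, the last term equals $\E[(Z'+Z''Sx)\mathsf n_t(x)\mid\Y_0]$. This is entire, because $(1+|x|)\mathsf n_t(x)$ is bounded when $\operatorname{Im}x$ is bounded. Thus $\mathcal H_t(0,\cdot)$ agrees with an entire function at almost every real $b$, and by continuity at every real $b$.

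The property just proved depends only on the conditional law of $\xi_1$ given $\Y_0$. It is preserved by translations of that law, since these translate $b$ and add constants to the $\hx_j$. Apply it to the recentered process under $\PP^X$, with $X=g^\top\xi_1$. The conditional law of the recentered $\xi_1$ is a translate of the $g$-tilt of the original conditional law. Since $\PP^X$ and $\overline\PP$ are equivalent, the claim holds almost surely for each $g$ and $t$. There are countably many such pairs.
\end{proof}

From now on, fix a past for which \eqref{eq:growth} and Lemma~\ref{lem:entire} hold.

\subsection{The Double Poles Cannot Cancel}

Fix $a,a'\in\R^m$ and restrict $b_1$ to the complex line $a+\zeta a'$. We write $p_j(g,\zeta,b')$, where $b'$ collects the later outputs, and put $\varphi(g,\zeta)=p_1(g,a+\zeta a')$.

\begin{lemma}\label{lem:branch}
Let $\beta$ be holomorphic on a polydisc $U\subset\Cx^n$ with a real center, and suppose that $\varphi(g,\beta(g))=0$ on $U$. Then $D_{k_0}\nabla\beta=0$ on $U$.
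\end{lemma}

\begin{proof}
Suppose not. Since $A$ is invertible and $(A,C)$ is observable, we can choose $t>\max\{n,k_0\}$ with $CA^t\nabla\beta\not\equiv0$. For $j\le t$, expand in powers of $\delta=\zeta-\beta(g)$ to write
\[
p_j(g,\zeta,b')=\delta^{r_j}\tilde p_j(g,\zeta,b'),\qquad\tilde p_j(g,\beta(g),b')\not\equiv0,
\]
with $\tilde p_j$ holomorphic. The orders $r_j\ge0$ are finite because $p_j\not\equiv0$, and $r_1\ge1$.

\emph{Step 1: $r_t=0$.} For real $\omega=(\omega_2,\dots,\omega_t)$,
\begin{equation}\label{eq:ft}
\int p_t(g,\zeta,b')e^{\ii\omega^\top b'}db'=\varphi\Big(g+\ii\sum_{s=2}^t(CA^{s-1})^\top\omega_s,\ \zeta\Big)\ \E\exp\Big(\ii\sum_{s=2}^t\omega_s^\top(C\eta_s+z_s)\Big).
\end{equation}
This holds for real $(g,\zeta)$ by independence, and for complex $(g,\zeta)$ by analyticity. The last factor is nonzero for small $\omega$. The columns of $(CA)^\top,\dots,(CA^n)^\top$ span $\R^n$. If $r_t\ge1$, then \eqref{eq:ft} gives $\varphi(g+\ii h,\beta(g))=0$ for all $g\in U$ and all small $h\in\R^n$. Hence $\varphi(\cdot,\beta(g))\equiv0$ for each $g\in U$. The image of the nonconstant function $\beta$ is open, so $\varphi\equiv0$. This is false.

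\emph{Step 2: the leading coefficient.} A nonzero holomorphic function on $U$ is nonzero on an open dense subset of $U\cap\R^n$. So there is a rational $g\in U$ such that $\rho=\nabla\beta(g)$ satisfies $D_{k_0}\rho\ne0$ and $CA^t\rho\ne0$, and such that $\tilde p_j(g,\beta(g),\cdot)\not\equiv0$ for every $j\le t$. Put $f=p_t(g,\beta(g),\cdot)$. By Step 1, $f\not\equiv0$.

For $b'$ in a dense set, all the numbers $\tilde p_j(g,\beta(g),b')$ are nonzero. For such $b'$, formula \eqref{eq:logder} gives, as $\delta\to0$,
\[
\hx_j=\OO(1/|\delta|),\qquad\delta^2\Pi_j\to-r_j(A^{j-1}\rho)(A^{j-1}\rho)^\top .
\]
By Lemma~\ref{lem:entire}, $\delta^2\mathcal H_t\to0$. Substituting into \eqref{eq:H}, we obtain
\[
(CA^t\rho)\sum_{s=2}^t\varrho_s^\top\nabla_{b_s}f=0,\qquad\varrho_s=\sum_{j=1}^{s-1}r_jD_{s-j}A^{j-1}\rho\in\Cx^m .
\]
By continuity, this holds for all $b'$.

\emph{Step 3: contradiction.} The vectors $\varrho_s$ do not depend on $b'$. Since $D_k=0$ for $k<k_0$, we have $\varrho_{k_0+1}=r_1D_{k_0}\rho\neq0$. The function $f$ is integrable over real $b'$, so its Fourier transform $\hat f$ is continuous. It satisfies $(\sum_s\varrho_s^\top\omega_s)\hat f(\omega)=0$, and the first factor vanishes only on a proper real subspace. So $\hat f=0$ and $f\equiv0$, which is a contradiction.
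\end{proof}

\begin{lemma}\label{lem:affine}
Let $d^\top$ be a row of $D_{k_0}$. For every $g\in\R^n$, the function $b_1\mapsto d^\top\hx_1(g,b_1)$ is affine on $\R^m$.
\end{lemma}

\begin{proof}
It suffices to treat each line $a+\zeta a'$. On it, the function is $f_g(\zeta)=d^\top\nabla_g\varphi/\varphi$.

\emph{Step 1: $f_g$ is entire for almost every real $g$.} Consider the zeros $(g,\zeta)$ of $\varphi$ with $g$ real and with multiplicity $r$ in $\zeta$. Near each of them, the implicit function theorem describes the set $\{\partial_\zeta^{r-1}\varphi=0\}$ as the graph of a holomorphic function $\beta$, over a polydisc with a real center. Countably many such graphs cover all these zeros. For each graph there are two cases.

If $(\partial_\zeta^i\varphi)(g,\beta(g))\not\equiv0$ for some $i<r$, then the graph contains zeros of multiplicity $r$ only over a null set of real $g$. We discard that set. Otherwise, $\varphi=(\zeta-\beta(g))^r\tilde\varphi$, where $\tilde\varphi$ is holomorphic and nonzero at the zeros of multiplicity $r$. Near such a zero,
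\[
f_g=-\frac{r\,d^\top\nabla\beta}{\zeta-\beta}+\frac{d^\top\nabla_g\tilde\varphi}{\tilde\varphi},
\]
and the first term vanishes by Lemma~\ref{lem:branch}. Taking all $r\ge1$ proves the step.

\emph{Step 2: $f_g$ is entire for every real $g$.} Fix a real $g_0$ and an arbitrarily large circle on which $\varphi(g_0,\cdot)$ has no zero. For real $g$ near $g_0$, let $\tilde f_g$ be the Cauchy integral of $f_g$ over the circle. Inside the circle, it is holomorphic in $\zeta$ and continuous in $(g,\zeta)$. The identity $d^\top\nabla_g\varphi=\tilde f_g\varphi$ holds there for almost every $g$ by Step 1, and so for every $g$ near $g_0$. Thus $f_g$ is entire for all real $g$, and jointly continuous.

\emph{Step 3: $f_g$ is affine.} Integrating along the direction $d$ gives
\[
\varphi(g+\epsilon d,\zeta)=\varphi(g,\zeta)\exp\int_0^\epsilon f_{g+sd}(\zeta)\,ds .
\]
By \eqref{eq:growth}, the functions $\varphi(g+\epsilon d,\cdot)$ and $\varphi(g,\cdot)$ have order at most two, and they have the same zeros with multiplicity. By Hadamard's factorization theorem, the integral is a polynomial of degree at most two in $\zeta$. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows the same for $f_g$.

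For real $\zeta$, the function $\log\varphi(\cdot,\zeta)$ is convex. Restricting the expectation in \eqref{eq:p} to a bounded set gives $-\log\varphi(g,\zeta)\le c_2(1+\zeta^2)$, where $c_2$ does not depend on $\zeta$. Together with \eqref{eq:growth},
\[
\epsilon f_g(\zeta)\le\log\varphi(g+\epsilon d,\zeta)-\log\varphi(g,\zeta)\le c_3(1+\epsilon^2+\zeta^2).
\]
Taking $\epsilon=\pm(1+|\zeta|)$ shows that $f_g$ grows at most linearly on the real axis. So its quadratic coefficient is zero.
\end{proof}

\subsection{An Affine Filter Forces a Gaussian Projection}

By Lemma~\ref{lem:affine}, $d^\top\hx_1(g,b_1)=\phi_0(g)+\phi(g)^\top b_1$ for real arguments, with $\phi_0$ and $\phi$ smooth. Put $h=\phi(0)$. Let $\psi$ be the cumulant generating function of $\xi_1$ given the past, and let $\Lambda$ be that of $z_1$. For $\omega\in\R^m$,
\[
\int p_1(g,b_1)e^{\omega^\top b_1}db_1=\exp\big(\psi(g+C^\top\omega)+\Lambda(\omega)\big).
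\]
Multiply the identity $d^\top\nabla_gp_1=(\phi_0+\phi^\top b_1)p_1$ by $e^{\omega^\top b_1}$ and integrate. This gives
\[
d^\top\nabla\psi(g+C^\top\omega)=\phi_0(g)+\phi(g)^\top\big(C\nabla\psi(g+C^\top\omega)+\nabla\Lambda(\omega)\big).
\]
Evaluate this at $(\epsilon C^\top h,\ \omega-\epsilon h)$ in place of $(g,\omega)$. The argument of $\psi$ then does not depend on $\epsilon$. Differentiating at $\epsilon=0$ gives
\begin{equation}\label{eq:fe}
h^\top\nabla^2\Lambda(\omega)h=\dot\phi_0+\dot\phi^\top\nabla\Xi(\omega),\qquad\Xi(\omega)=\psi(C^\top\omega)+\Lambda(\omega),
\end{equation}
where $\dot\phi_0\in\R$ and $\dot\phi\in\R^m$ do not depend on $\omega$.

The left side of \eqref{eq:fe} is nonnegative. Since $\xi_1=A\xi_0+w_0$, we have $\nabla^2\Xi\succeq CWC^\top\succ0$. If $\dot\phi\ne0$, the right side would tend to $-\infty$ along $\omega=-s\dot\phi$ as $s\to\infty$. Hence $\dot\phi=0$, and $h^\top\nabla^2\Lambda h$ is constant. So $s\mapsto\Lambda(sh)$ is quadratic, and $h^\top z_1$ is Gaussian or constant. As $\mu$ is fully non-Gaussian, $h=0$.

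We have shown that, for almost every past, $d^\top\hx_1$ does not depend on $b_1$. It therefore equals $\E[d^\top\hx_1\mid\Y_0]=d^\top A\hx_0$. Thus $d^\top\nu_1=0$ almost surely, for every row $d^\top$ of $D_{k_0}$. This contradicts \eqref{eq:contra} and proves Theorem~\ref{thm:id}. \qed

\section{Concentration Lemmas}\label{app:conc}

The variables $\xi_t$ and $b_t$ are sub-Gaussian uniformly in $t$. By Jensen's inequality, so are $\hx_t$ and $q_t$. With high probability,
\begin{equation}\label{eq:max}
\max_{t\le T+n}\big(|b_t|+|\hx_t|+|q_t|\big)\lesssim\sqrt\ell .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $X_t$ be adapted to a filtration $(\F_t)$, with $\|X_t\|_\ell\le\Upsilon$, and let $H\ge1$. With high probability, for all $N\le T$,
\[
\Big|\sum_{t=H}^N\big(X_t-\E[X_t\mid\F_{t-H}]\big)\Big|\lesssim\Upsilon\sqrt{\ell HN}.
\]
\end{lemma}

\begin{proof}
Work coordinatewise. Real martingale differences satisfy $\|\sum_id_i\|_r^2\le(r-1)\sum_i\|d_i\|_r^2$ for $r\ge2$ \citep{rio}. Apply this with $r=\ell$ to each residue class modulo $H$. The $L^\ell$ norm of the sum is then at most $2\Upsilon\sqrt{\ell HN}$. A variable exceeds $e^4$ times its $L^\ell$ norm with probability at most $T^{-4}$. Take a union bound over $N$.
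\end{proof}

\begin{lemma}[Warm-up]\label{lem:warm}
With high probability, $\theta\in\mathcal S_0$ and $\dist(\theta')\lesssim\ell^{-3}$ for all $\theta'\in\mathcal S_0$.
\end{lemma}

\begin{proof}
For $k<t\le N_0$, the variable $y_tu_{t-k}^\top$ has conditional mean $G_k$ given the states, outputs and inputs up to time $t-k-1$. Its $L^\ell$ norm is $\OO(\sqrt\ell)$. By Lemma~\ref{lem:mart}, its average is within $\OO(\ell/\sqrt{N_0})=\OO(\ell^{-4})$ of $G_k$ for $k\le 2n$. Now apply Lemma~\ref{lem:lip}.
\end{proof}

Call $X_t=X(b_{t-k:t})$ a \emph{window function of size $\Upsilon$} if $k\le\ell$, $|X(0)|\le\Upsilon$ and
\[
|X(a)-X(a')|\le\Upsilon(1+|a|_\infty+|a'|_\infty)|a-a'|_\infty,\qquad\text{where }|a|_\infty=\max_i|a_i| .
\]

\begin{lemma}\label{lem:window}
For a window function of size $\Upsilon$, with high probability, $|\av X-\Eb X|\lesssim\Upsilon\ell^2/\sqrt N$ for all $N\le T$.
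\end{lemma}

\begin{proof}
We have $\|X_t\|_\ell\lesssim\Upsilon\ell$. Let $\F_t=\sigma(\xi_s,z_s:s\le t)$, and let $H$ be a large multiple of $\ell$. Replace $\xi_{t-H}$ by an independent $\xi'\sim\N(0,\Gamma)$. The window then has its stationary law, and it moves by $\OO(\gamma^{H-k}|\xi_{t-H}-\xi'|)$. Thus $\|\E[X_t\mid\F_{t-H}]-\Eb X\|_\ell\le\Upsilon/T$. The terms with $t<H$ contribute $\OO(\Upsilon\ell\min\{H,N\})$ to the $L^\ell$ norm of the sum. Lemma~\ref{lem:mart} and Markov's inequality complete the proof.
\end{proof}

The filter depends on the whole past. The next lemma lets us replace it by a window function, without a rate of filter stability.

\begin{lemma}\label{lem:filter}
There is a constant $c_0$ with the following property. For each $\epsilon>0$, there are a constant $c_\epsilon$ and a bounded Lipschitz function $f_t=f(b_{t-k:t})$, both independent of $T$, such that $\Eb|\hx_t-f_t|^2\le\epsilon$ and, with high probability,
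\[
\av{|\hx_t-f_t|^2}\le c_0\epsilon+c_\epsilon\ell^2/\sqrt N\qquad\text{for all }N\le T .
\]
\end{lemma}

\begin{proof}
Choose $f$ with $\Eb|\hx_t-f_t|^2\le\epsilon$, using martingale convergence and the density of bounded Lipschitz functions in $L^2$. Put $h_t=(\Ob A)^\dagger b_{t+1:t+n}$. This equals $\xi_t$ plus centered noise independent of $(\xi_s,z_s)_{s\le t}$.

We first treat a known initial state, by the merging argument of \citet{bd}. Let $\PP^\circ$ be the law of the process from time $1$ onward when $\xi_0=0$. Since $W\preceq\Gamma$, its density with respect to $\overline\PP$ is at most $c_1=(\det\Gamma/\det W)^{1/2}$. Let $Z_t$ be the density restricted to $\sigma(b_{1:t})$, which is a bounded martingale. Put $\hx_t^\circ=\E^\circ[\xi_t\mid b_{1:t}]$ and $\tilde\xi_t=\Eb[\xi_t\mid b_{1:t}]$. Bayes' rule gives $Z_t(\hx^\circ_t-\tilde\xi_t)=\Eb[h_t(Z_{t+n}-Z_t)\mid b_{1:t}]$. Hence
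\[
\E^\circ|\hx_t^\circ-\tilde\xi_t|\le\big(\Eb|h_t|^2\ \Eb|Z_{t+n}-Z_t|^2\big)^{1/2}\to0 .
\]
Fourth moments are bounded, so the convergence also holds in $L^2(\PP^\circ)$. For $t>k$, Jensen's inequality gives $\E^\circ|\tilde\xi_t-f_t|^2\le c_1\epsilon$. So $\E^\circ|\hx^\circ_H-f_H|^2\le2c_1\epsilon$ for all large $H$.

Return to the actual process, and let $s=t-H\ge0$. The sequence $b^\circ_j=b_{s+j}-CA^j\xi_s$, $j\ge1$, has law $\PP^\circ$ and is independent of $(\xi_s,\Y_s)$. Therefore
\[
\E[\xi_t\mid\xi_s,\Y_t]=A^H\xi_s+\hx^\circ_H(b^\circ).
\]
Also, $f_t$ differs from $f(b^\circ_{H-k:H})$ by at most $\gamma^{H-k}|\xi_s|$ times a constant depending on $f$. Fix $H\ge n$ large, depending on $\epsilon$. By Jensen's inequality,
\[
\E\big[|\hx_t-f_t|^2\mid\Y_s\big]\le4c_1\epsilon+\epsilon\,\E\big[|\xi_s|^2\mid\Y_s\big]\le4c_1\epsilon+\epsilon\,\E\big[|h_s|^2\mid\Y_s\big].
\]
Apply Lemma~\ref{lem:mart} to $|\hx_t-f_t|^2-\epsilon|h_{t-H}|^2$ with the filtration $(\Y_t)$. Apply Lemma~\ref{lem:window} to $|h_{t-H}|^2$, and use \eqref{eq:max} for $t<H$.
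\end{proof}

\section{Online Prediction of the Optimal Filter}\label{app:pred}

Let $\bar q_t=\E[\clip\tau_t\mid\Y_t]$. Since $\tau_t$ is sub-Gaussian, $\E|\bar q_t-q_t|^2\lesssim e^{-c\ell^2}$ for some $c>0$. So $\sum_{t\le T}|\bar q_t-q_t|^2\le1$ with high probability.

\begin{lemma}\label{lem:net}
There is a set $\mathcal E$ of models, depending only on $T$, $\kappa$ and the dimensions, with $\log|\mathcal E|\lesssim\ell^{m+1}$ and the following property. Each $\kappa$-regular model has a candidate $E\in\mathcal E$ such that, under any policy with $|u_t|\lesssim\ell$, we have $\sum_{t\le T}|q_t^E-\bar q_t|^2\le1$ with high probability.
\end{lemma}

\begin{proof}
Put $\eta=T^{-12}$. The vector $X=(C\xi_t)_{t\le T+n}$ has covariance $S\succeq\sigma^2I$, where $\sigma>0$ depends only on $\kappa$. Indeed, $CC^\top\succeq I/\kappa$, and $(x_0,w_0,w_1,\dots)$ is obtained from $(\xi_0,\xi_1,\dots)$ by an invertible linear map of norm at most $1+\kappa$. So the law of $b$ depends on $\mu$ only through $\mu*\N(0,\sigma^2I)$.

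\emph{Sensor laws.} Move the mass of $\mu$ outside the ball of radius $r=\kappa\sqrt{\log(2/\eta)}$ to the origin. This costs at most $\eta$ in total variation. By Carath\'eodory's theorem, some law on the ball with at most $(k+1)^m$ atoms has the same moments up to degree $k$. Expand both smoothed densities in Hermite polynomials with respect to $\N(0,\sigma^2I)$. By the Cauchy--Schwarz inequality, their squared $L^1$ distance is at most
\[
\sum_{\mathbf j\in\mathbb N^m:\ j_1+\dots+j_m>k}\frac{4(r/\sigma)^{2(j_1+\dots+j_m)}}{j_1!\cdots j_m!}=4\sum_{j>k}\frac{(mr^2/\sigma^2)^j}{j!}.
\]
This is at most $\eta^2$ for some $k\lesssim\ell$. Round the atoms and weights to precision $\eta/(k+1)^m$. This leaves $\exp(\OO(\ell^{m+1}))$ laws, which need not be centered. After smoothing, one of them is within $\OO(\eta)$ of the smoothed $\mu$ in total variation. The trajectory is a function of $b$ and the seed, so this replacement changes its law by $\OO(T\eta)$.

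\emph{Other parameters.} Let $\mathcal E$ be the product of this set of laws with an $\eta$-net of the allowed $(\theta,W,\Sigma_0)$. Replace these parameters by a nearest net point. Then $S$ becomes $S'\succeq\sigma^2I$, with $\|S'-S\|\lesssim\eta$, and $e=(G-G(\theta^E))*u$ satisfies $|e_t|\lesssim\eta\ell$. Condition on the seed and on $z$. Under either model, the map from $y$ to $X$ subtracts from each $y_t$ a function of earlier outputs, so it preserves Lebesgue measure. The log-likelihood ratio is therefore
\[
\tfrac12(X+e)^\top S'^{-1}(X+e)-\tfrac12X^\top S^{-1}X+\tfrac12\log(\det S'/\det S).
\]
Its mean is $\OO(\eta\ell T)$. By Pinsker's inequality, the trajectory laws $\PP$ and $\PP^E$ are at total variation distance $\OO(T^{-5})$.

\emph{Predictions.} Let $Y=\clip(-J(\theta^E)b_{t+1:t+n}(\theta^E))$, so that $q_t^E=\E^E[Y\mid\Y_t]$. Let $h$ be the unit vector in the direction of $\E[Y\mid\Y_t]-q_t^E$. The variable $h^\top(Y-q_t^E)$ is bounded by $2\ell$ and has mean zero under $\PP^E$. Its mean under $\PP$ is $\E|\E[Y\mid\Y_t]-q_t^E|$, which is therefore $\OO(\ell T^{-5})$. Also, $\E|Y-\clip\tau_t|\lesssim\eta\ell$. Hence $\E\sum_{t\le T}|q_t^E-\bar q_t|^2\lesssim\ell^2T^{-4}$, and Markov's inequality completes the proof.
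\end{proof}

\begin{lemma}\label{lem:agg}
With high probability, for all $N_0\le N\le T$,
\[
\sum_{t=N_0}^N|\hat q_t-q_t|^2\lesssim\ell^{m+3}+\sum_{t=N_0}^N|\hat\tau_t-\clip\tau_t|^2 .
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\exp(-|x-\hat\tau_t|^2/(8\ell^2))$ is concave on the ball of radius $\ell$. On each residue class modulo $n$, Jensen's inequality and telescoping of the total weight show that the cumulative loss exceeds that of any candidate by at most $8\ell^2\log|\mathcal E|$ \citep[Chapter 3]{cbl}. Take $E$ from Lemma~\ref{lem:net} and put $a_t=\hat q_t-q_t^E$. Expanding the squares gives
\[
\sum|a_t|^2\le8n\ell^2\log|\mathcal E|+2\sum a_t^\top(\clip\tau_t-\bar q_t)+2\sum a_t^\top\big(\hat\tau_t-\clip\tau_t+\bar q_t-q_t^E\big).
\]
On each residue class, the variables $d_t=a_t^\top(\clip\tau_t-\bar q_t)$ are martingale differences with $|d_t|\le2\ell|a_t|$. By Hoeffding's lemma, $\exp\big(\sum(d_t-|a_t|^2/8)/(16\ell^2)\big)$ is a supermartingale along the class. So, with high probability, $\sum d_t\le\frac18\sum|a_t|^2+\OO(\ell^3)$ for all $N$. For the last sum, use $2a^\top x\le|a|^2/4+4|x|^2$. Rearranging, and using the bounds on $q_t^E-\bar q_t$ and $\bar q_t-q_t$, proves the lemma.
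\end{proof}

\section{Proofs for the Regret Upper Bound}\label{app:regret}

We prove Lemma~\ref{lem:rate} and Theorem~\ref{thm:regret} together. We work on the intersection of the $\OO(\ell)$ high-probability events used below, which has probability $1-\OO(T^{-2})$.

\textbf{Tracking error:} By Lemmas~\ref{lem:lip} and~\ref{lem:warm}, together with \eqref{eq:max} and $|u_t|\lesssim\ell$, we have $|\hat\tau_t-\clip\tau_t|\lesssim\ell\dist(\theta_t)$. For $t\ge N_0$,
\[
u_t-u_t^\star=\big((M(\theta_t)-M)*\hat q\big)_t+\big(M*(\hat q-q)\big)_t .
\]
The first term is $\OO(\ell\dist(\theta_t))$. During the warm-up, both $|u_t-u^\star_t|^2$ and $|\hat q_t-q_t|^2$ are $\OO(\ell)$. Lemma~\ref{lem:agg} therefore gives, for all $N\le T$,
\begin{equation}\label{eq:track}
\sum_{t\le N}|u_t-u_t^\star|^2\lesssim\ell^\alpha+\ell^2\sum_{t=N_0}^N\dist(\theta_t)^2 .
\end{equation}
Every estimate lies in $\mathcal S_0$, so $\dist(\theta_t)\lesssim\ell^{-3}$. With $N_1=\ell^{\alpha+1}$, it follows that
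\begin{equation}\label{eq:crude}
\frac1N\sum_{t\le N}|u_t-u^\star_t|^2\lesssim\frac1\ell\qquad\text{for }N_1\le N\le T .
\end{equation}

\textbf{Finitely many identities suffice:} By Lemma~\ref{lem:lip}, each $\theta'\in\mathcal S_0$ with $\dist(\theta')>0$ satisfies $G-G(\theta')=\dist(\theta')\Delta$ for some $\Delta$ in
\[
\mathcal K=\Big\{(\Delta_k)_{k\ge1}:\ \sum_k\|\Delta_k\|=1,\ \|\Delta_k\|\le c\gamma^k\Big\}.
\]
Here $c$ and $\gamma$ are fixed constants, so $\mathcal K$ is compact in the norm $\sum_k\|\cdot\|$ and does not depend on $T$. For $\Delta\in\mathcal K$, equation \eqref{eq:ustar} gives $\Delta*u^\star=D*\hx$, with $D=-(\Delta*M)K$. The coefficients of $D$ decay exponentially, uniformly over $\mathcal K$. In the stationary version, this process is nonzero because $u^\star$ has full rank.

By Theorem~\ref{thm:id}, $\Phi'_\lambda(\Delta*u^\star)\ne0$ for some $\lambda$. By continuity, $\lambda$ can be taken rational, and the same $\lambda$ works in a neighborhood of $\Delta$. Compactness gives $k_\star$ and $c_\star>0$, independent of $T$, such that
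\begin{equation}\label{eq:cstar}
\max_{k\le k_\star}|\Phi'_{\lambda^k}(\Delta*u^\star)|\ge c_\star\qquad\text{for all }\Delta\in\mathcal K .
\end{equation}

\textbf{Empirical derivative:} Let $k\le k_\star$ and $N_1\le N\le T$. Let $\widehat\Phi'$ be \eqref{eq:dPhi} for $\lambda^k$, with time averages in place of expectations, and write $\Phi'=\Phi'_{\lambda^k}$. Lemma~\ref{lem:window} gives $\av{|b_t|^2}\lesssim1$. By the Cauchy--Schwarz inequality, the linear maps $\widehat\Phi'$ and $\Phi'$ are then bounded by a constant times the empirical and stationary root mean squares of $e$, respectively.

Fix a small $\epsilon>0$ and take $f$ from Lemma~\ref{lem:filter}. Choose $j_0$ such that $\sup|f|\sum_{j>j_0}\|D_j\|\le\sqrt\epsilon$ for all $\Delta\in\mathcal K$, and put $\tilde e_t=\sum_{j\le j_0}D_jf_{t-j}$. By \eqref{eq:crude} and Lemma~\ref{lem:filter},
\[
|\widehat\Phi'(\Delta*u)-\widehat\Phi'(\tilde e)|\lesssim\sqrt\epsilon+o(1),\qquad|\Phi'(\Delta*u^\star)-\Phi'(\tilde e)|\lesssim\sqrt\epsilon .
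\]
The hidden constants do not depend on $\epsilon$, and $o(1)$ tends to zero as $T\to\infty$, uniformly in $N$ and $\Delta$. Next, $\widehat\Phi'(\tilde e)$ is a fixed polynomial in $D_1,\dots,D_{j_0}$ and in the averages of finitely many window functions that do not depend on $\Delta$. By Lemma~\ref{lem:window}, it differs from $\Phi'(\tilde e)$ by $o(1)$. Taking $\epsilon$ small and then $T$ large, \eqref{eq:cstar} gives
\begin{equation}\label{eq:emp}
\max_{k\le k_\star}|\widehat\Phi'_{\lambda^k,N}(\Delta*u)|\ge c_\star/2\qquad\text{for all }\Delta\in\mathcal K\text{ and }N_1\le N\le T .
\end{equation}

\textbf{Estimation error:} Let $\theta'\in\mathcal S_0$. Then $b(\theta')=b+e$, with $e=\dist(\theta')\,\Delta*u$ and $\max_t|e_t|\lesssim\ell\dist(\theta')\lesssim\ell^{-2}$. For $k\le k_\star$, the second derivative of $s\mapsto\widehat\Phi_{\lambda^k,N}(b+se)$ on $[0,1]$ is at most a constant times
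\[
\big(1+\av{|b_t|^2}\big)\max_t|e_t|^2\lesssim\ell^2\dist(\theta')^2\lesssim\dist(\theta')/\ell .
\]
For large $T$ we have $\ell\ge k_\star$. Taylor's theorem and \eqref{eq:emp} then give
\[
\mathcal L_N(\theta')+\mathcal L_N(\theta)\ge\frac{c_\star}4\dist(\theta').
\]
For each $k\le\ell$, the three averages in $\widehat\Phi_{\lambda^k,N}(b)$ are averages of window functions of size $\OO(\ell)$. Also $|\av{\chi_t}|\le1$ and $|\Eb[b_t(\lambda^k*b)_t]|\lesssim\ell$. By \eqref{eq:stein} and Lemma~\ref{lem:window}, $\mathcal L_N(\theta)\lesssim\ell^4/\sqrt N$. At an update time, $\mathcal L_N(\theta_N)\le\mathcal L_N(\theta)$ because $\theta\in\mathcal S_0$. Hence $\dist(\theta_N)\lesssim\ell^4/\sqrt N$, which proves Lemma~\ref{lem:rate}.

\textbf{Regret:} For $t\ge2N_1$, the estimate $\theta_t$ was computed at a time $N\ge t/2\ge N_1$. So \eqref{eq:track} gives
\[
\sum_{t<T}|u_t-u_t^\star|^2\lesssim\ell^\alpha+\ell^{-4}N_1+\ell^2\sum_{t=1}^T\frac{\ell^8}t\lesssim\ell^\alpha .
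\]
This sum has $L^2$ norm $\OO(T\ell^2)$. By the Cauchy--Schwarz inequality, the complement of our event contributes $\OO(\ell^2)$ to its mean. Lemma~\ref{lem:rep} now gives $\reg(T)\lesssim\ell^\alpha$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The curve:} Put $S=C\Sigma_0C^\top+V$, $L=\Sigma_0C^\top S^{-1}$ and $\bar\Sigma=\Sigma_0-LC\Sigma_0$, so that $\Sigma_0=A\bar\Sigma A^\top+W$. For a matrix $\Delta\in\R^{n\times p}$, define the curve by
\[
\dot A_s=\Delta K_s,\qquad\dot B_s=\Delta,\qquad W_s=\Sigma_0-A_s\bar\Sigma A_s^\top,
\]
where $K_s$ is the optimal gain of $(A_s,B_s,C)$. For small $|s|$, these models are regular. They all have filter gain $L$ and innovation covariance $S$.

Differentiate $P=C^\top QC+K^\top RK+(A-BK)^\top P(A-BK)$ along the curve. The terms containing $\dot K$ cancel because $RK=B^\top P(A-BK)$. Also $\dot A-\dot BK=0$. Hence $\dot P=0$. Differentiating $RK=B^\top P(A-BK)$ now gives
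\[
\dot K=\Psi^{-1}\Delta^\top P(A-BK),
\]
as in \citet{sf}. The matrix $A-BK=(I+BR^{-1}B^\top P)^{-1}A$ is invertible, and $L\ne0$. So we can choose $\Delta$ and $s_0$ such that $\|\dot K_sL\|$ is bounded away from zero for $|s|<s_0$.

\textbf{Two nearby models:} Fix $s$ and let $\delta=T^{-1/4}$. Unprimed quantities refer to $s$, and primed ones to $s+\delta$. Run both Kalman filters on the same data. All sums below are over $t<T/2$. Suppose that $\reg_s(T)\le\epsilon\sqrt T$ for a small constant $\epsilon$. By Lemma~\ref{lem:rep} and its proof, $\sum\E|v_t|^2\lesssim\epsilon\sqrt T$ and $\sum\E|\hat x_t|^2\lesssim T$ for large $T$.

Let $d_t=\hat x_t'-\hat x_t$, and let $r_t$ be the difference of the two predictions of $x_{t+1}$. Then
\[
d_0=0,\qquad d_{t+1}=(I-LC)r_t,\qquad r_t=A'd_t+\delta\Delta v_t+\OO(\delta^2)\hat x_t .
\]
The matrix $(I-LC)A'$ is stable, so $\sum\E(|d_t|^2+|r_t|^2)\lesssim\delta^2\sqrt T+\delta^4T\lesssim1$. The Kullback--Leibler divergence between the two laws of the first half of the trajectory is thus
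\[
\mathrm{KL}(\PP\,\|\,\PP')=\tfrac12\sum\E|S^{-1/2}Cr_t|^2\lesssim1 .
\]

Next, $v_t'=v_t+(K'-K)\hat x_t+K'd_t$. Under $\PP$, the estimate $\hat x_t$ is the sum of a stable filter of $v$ and a stable Gaussian autoregression $\hat x^\star_t$ with noise covariance $LSL^\top$. By the law of large numbers, $\sum|\dot K\hat x_t^\star|^2\gtrsim T$ with probability tending to one. Take $\epsilon$ small. Markov's inequality and the triangle inequality then show that, for some $c_1>0$, the event $\mathcal A=\{\sum|v_t'|^2\ge c_1\sqrt T\}$ has $\PP(\mathcal A)\ge1/2$.

Data processing gives $\PP(\mathcal A)\log(1/\PP'(\mathcal A))\le\mathrm{KL}(\PP\,\|\,\PP')+\log2$. So $\PP'(\mathcal A)\gtrsim1$, and Lemma~\ref{lem:rep} gives $\reg_{s+\delta}(T)\gtrsim\sqrt T$. We conclude that there is $c>0$ such that, for each $s$ and all large $T$,
\begin{equation}\label{eq:two}
\max\{\reg_s(T),\ \reg_{s+T^{-1/4}}(T)\}\ge c\sqrt T .
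\end{equation}

\textbf{A fixed hard model:} Let $f_T(s)=\min\{c,\reg_s(T)/\sqrt T\}$. Suppose that $f_T\to0$ almost everywhere on an open interval $I$. Then $\int_If_T\to0$ by bounded convergence. Take a compact subinterval $I'\subset I$ of positive length. By \eqref{eq:two} and Fatou's lemma,
\[
\liminf_T\,2\int_If_T\ \ge\ \liminf_T\int_{I'}\big(f_T(s)+f_T(s+T^{-1/4})\big)\,ds\ \ge\ c\,|I'|>0 .
\]
This contradiction proves the theorem. \qed

\end{document}
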